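# Factored Weights Cannot Safely Make Up for Sub-sampling in Auxiliary Objective Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatically generated spaces of auxiliary objectives are too large to train on all at once. AANG (Dery et al., 2023) therefore draws a random subset at each step, and factors the weights so that the objectives left out are still updated. In this work we ask whether factoring makes up for sub-sampling when each objective has a fixed utility. We show that the search converges to a ranking of the objectives. For every subset size, we characterize the weight-sharing schemes that always find the right ranking, and compute their exact asymptotic rate. Independent weights are always among them. AANG's factored weights are not: on large spaces they fail for every subset size, and they can lock in on preferring useless objectives to useful ones. On large spaces with $d$ design stages, a scheme that is always right can exploit the structure by a factor of at most $d$, and this factor is asymptotically attained.

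## 1 Introduction

Auxiliary learning improves an end-task by training on additional objectives. Dery et al. (2023) generate such objectives as a cartesian product of choices at four design stages, and learn their weights with an algorithm called AANG. At each step AANG normalizes its weights over a random subset of $n$ of the $N$ objectives. The logit of an objective is a sum of one shared factor per stage and one private factor, $W^{\mathrm{All}}$. The authors attribute the inexactness of the search mainly to sub-sampling, offer factoring as a remedy, and leave efficient exact search open.

It is natural to expect the shared factors to be harmless, since the private factors can express any weighting. We find otherwise. Call a sharing scheme *safe* if the search reaches the best weighting that sub-sampling permits, for all utilities and from all initializations. Our results are as follows.

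1. A finite test decides safety for every $n$. A safe scheme has regret $R/(\eta t)$ asymptotically, with an explicit constant $R$ (Theorem 4.1).
2. Sub-sampling makes the search more tolerant of arbitrary sharing. The safe radius around independent weights has order $(N-n+2)/N$ (Theorem 4.3).
3. This tolerance does not extend to factoring. With $d\ge2$ stages of $q$ choices each, safety ends when the relative learning rate of the shared factors reaches $(1+o(1))/((d-1)q^{d-1})$ as $q\to\infty$, whatever $n$ is (Theorem 5.1). AANG uses relative rate $1$. Far above the threshold, the search can end up worse than uniform weights (Theorem 5.2).
4. No other linear sharing scheme avoids the trade-off. Safe sharing gains at most a factor $d+o(1)$ from the product structure (Theorem 5.3).

## 2 Related Work

Without sub-sampling, the search is softmax policy gradient with linear features. Mei et al. (2023a) and Lin et al. (2025) study its global convergence. The latter give sufficient conditions on the features, and show that convergence can fail even when the rewards are exactly representable. Our first lemma adapts their argument, together with the self-bounding noise argument of Mei et al. (2023b). In these works the limit is a single arm. Under sub-sampling it is a ranking, and the conditions for correctness change. Rankings are the standard benchmark when the available actions vary (Kleinberg et al., 2010), and Chandak et al. (2020) develop policy gradient methods for random action sets. We know of no earlier global analysis of shared softmax weights in that setting.

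Our proofs also draw on the theory of implicit bias. Soudry et al. (2018) show that gradient descent on exponential losses follows a max-margin direction, and treat degenerate support vectors recursively. Tarzanagh et al. (2023) show that locally optimal max-margin directions attract softmax attention. The first level of our test is the condition that all margin constraints are tight, studied by Hsu et al. (2021). Our Lyapunov function is Volterra's (Hofbauer and Sigmund, 1998), applied with coefficients of both signs.

Whether one-step gradient alignment is a good measure of utility is a separate question (Das et al., 2026). We take the utilities as given.

## 3 Modelling the Search over Objectives

**Sub-sampled search:** Fix $2\le n\le N$. At step $t$ we draw a uniform $n$-subset $S_t$, independently of the past. Given logits $z$, each $k\in S_t$ receives weight $w_k=e^{z_k}/\sum_{l\in S_t}e^{z_l}$. We observe uniformly bounded estimates $\hat r_k$ for $k\in S_t$, whose means given the past and $S_t$ are the *utilities* $r_k$. In AANG, $\hat r_k$ measures how well the gradient of objective $k$ aligns with the end-task validation gradient. We assume the utilities are distinct.

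The logits are linear in the factors, which take a gradient ascent step on $\sum_k w_k\hat r_k$. By the chain rule,
$$z_{t+1}=z_t+\eta K\hat g_t,\qquad \hat g_t=\sum_{\{i,j\}\subseteq S_t}w_iw_j(\hat r_i-\hat r_j)(e_i-e_j).\tag{1}$$
When logits are sums of factors, $K_{ij}$ is the total relative learning rate of the factors common to $i$ and $j$. We allow any positive semidefinite $K$ that is positive definite on zero-sum vectors. Private factors guarantee this.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Only differences of logits matter, so we describe a *scheme* by the pseudoinverse $L=(\Pi K\Pi)^+$. Then $L\mathbf 1=0$ and $L(z_{t+1}-z_t)=\eta\hat g_t$. Independent weights have $L=\Pi$.

**Factored weights:** On $[q_1]\times\dots\times[q_d]$, give the private factors rate $1$ and the stage factors rate $\kappa$. Put
$$N_s=\frac N{q_s},\qquad \gamma_s=\frac{\kappa N_s}{1+\kappa N_s},\qquad \gamma=\sum_s\gamma_s .$$
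Then $K=I+\kappa\sum_sN_sP_s$, where $P_s$ averages over objectives that agree at stage $s$. On zero-sum vectors the $P_s$ are mutually orthogonal projections, so
$$L_{ij}=\mathbf 1[i=j]+\frac{\gamma-1}{N}-\sum_s\frac{\gamma_s}{N_s}\mathbf 1[i_s=j_s].\tag{2}$$

**Rankings:** Let $m=N-n+1$. A *ranking* is a list $\sigma=(\sigma_1,\dots,\sigma_m)$ of distinct objectives. The other $n-1$ objectives are its *leaves*. Define parents by $\mathrm{pa}(\sigma_{i+1})=\sigma_i$, and $\mathrm{pa}(k)=\sigma_m$ for each leaf $k$.

The search *converges to* $\sigma$ if $z_{\mathrm{pa}(k)}-z_k\to\infty$ for all $k\ne\sigma_1$. In the limit, each subset then gives all its weight to its first listed member. The *true ranking* lists the $m$ largest utilities in decreasing order. It attains the supremum $F^*=\mathbb E_S\max_{k\in S}r_k$ of the value
$$F(z)=\mathbb E_S\sum_{k\in S}w_kr_k .$$

**Definition 3.1.** A scheme is *$n$-safe* if, for all utilities and estimates as above and all sufficiently small $\eta$, the search converges almost surely to the true ranking from every initialization.

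## 4 The Impact of Sub-sampling on What the Search Learns

For a ranking $\sigma$, let $D_k$ consist of $k$ and its descendants. Let the *staircase* $a=a_\sigma$ equal $m+1-i$ at $\sigma_i$ and $0$ at the leaves. Define
$$M^\sigma_{kl}=\mathbf 1_{D_k}^\top L\,\mathbf 1_{D_l}\quad(k,l\neq\sigma_1),\qquad R(\sigma)=a^\top La .$$
The matrix $M^\sigma$ is positive definite. Since $\sum_{k\ne\sigma_1}\mathbf 1_{D_k}=m\mathbf 1-a$,
$$(M^\sigma\mathbf 1)_k=-\mathbf 1_{D_k}^\top La,\qquad \mathbf 1^\top M^\sigma\mathbf 1=R(\sigma).\tag{3}$$

A positive definite matrix *passes the row-sum test* if its row sums are nonnegative and its principal submatrix on the rows with zero sum also passes. The empty matrix passes. The recursion ends because the row sums cannot all vanish.

**Theorem 4.1 (Sub-sampled search).** *For all sufficiently small $\eta$, with a threshold independent of the initialization, the following hold.*

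*(a) The search converges almost surely to some ranking.*

*(b) The scheme is $n$-safe if and only if $M^\sigma$ passes the row-sum test for every $\sigma$. In that case, with $\sigma$ the true ranking,*
$$\eta t\,\big(F^*-F(z_t)\big)\to R(\sigma)\quad\text{almost surely.}$$

*(c) If the scheme is not $n$-safe, then for every initialization there are utilities, changing at most once during the run, under which the search misses the true ranking of the final utilities with probability at least $1/3$.*

*Proof.* See Appendix A. ∎

Part (c) covers a start from uniform weights. Changes of utility do occur: Dery et al. report that different objectives matter early and late in training.

**Corollary 4.2.** *If $L$ has no positive off-diagonal entry, it is $n$-safe for every $n$. In particular, independent weights are safe, with*
$$R(\sigma)=\frac{m(m+1)(2m+1)}6-\frac{m^2(m+1)^2}{4N}=\Theta(m^3).$$

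*Proof.* Here $L$ is the Laplacian of a connected graph, and (3) reads $(M^\sigma\mathbf 1)_k=\sum_{i\notin D_k,\,j\in D_k}|L_{ij}|(a_i-a_j)$. This is positive for listed $k$ and nonnegative for leaves. Later rounds of the test involve only leaves, hence only principal submatrices of $L$. These have nonnegative row sums. ∎

Sub-sampling thus raises the regret constant from below $1$ to order $(N-n+1)^3$. It also has a benefit. For $n=N$, the first round of the test makes the sign condition of Corollary 4.2 necessary. When many objectives are left out, entries of either sign are tolerated. Write $\|\cdot\|_\infty$ for the largest absolute row sum.

**Theorem 4.3 (Tolerance to sharing).** *Every scheme with $\|L-\Pi\|_\infty<(N-n+2)/(2N)$ is $n$-safe. For $n\ge3$, there are unsafe schemes at every distance strictly between $(N-n+2)/N$ and $1$.*

*Proof.* See Appendix B.1. ∎

## 5 Safe Search of Structured Objective Spaces

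### 5.1 When Is Factoring Safe?

**Theorem 5.1 (Threshold).** *Let $\delta=\sum_s1/q_s$. If $\gamma\le1$, factored weights are $n$-safe for every $n$. If $\delta\le1/6$ and $\gamma>1+8\delta$, they are unsafe for every $n$.*

*Proof.* See Appendix B.2. ∎

On $[q]^d$, the condition $\gamma\le1$ is $\kappa\le1/((d-1)q^{d-1})$. At AANG's $\kappa=1$, we have $\gamma\approx d$.

Small spaces can be tested directly. Take the $4\times4\times2$ grid from which the 24 objectives of AANG-TD are drawn, with $\kappa=1$. Fix an objective $j$, and rank all objectives by decreasing $\omega_k=\sum_s\mathbf 1[k_s=j_s]\gamma_s/N_s$. The three coefficients are $1/9$, $1/9$ and $1/17$. With $\bar a$ the mean of $a$, equations (2) and (3) give
$$(M^\sigma\mathbf 1)_{\sigma_2}=m+(\gamma-1)\bar a-\sum_k\omega_ka_k .$$
This is about $-5.25$ for $n=3$ and $-4.77$ for $n=6$. The full grid is therefore unsafe at both subset sizes used for AANG-TD.

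### 5.2 How Badly Can It Fail?

**Theorem 5.2 (Lock-in).** *Consider factored weights on $[q]^d$, with $d\ge2$, $q$ a multiple of $10$, and $\kappa q^{d-1}\ge27000$. Let $2\le n\le2N/5$ and $0<\epsilon<1/2$. There are a set $B$ with $2N/5<|B|<3N/5$, and utilities lying in $(0,\epsilon)$ on $B$ and in $(1-\epsilon,1)$ elsewhere, with the following property. For every $\eta>0$ there is a nonempty open set of initializations from which, with probability at least $1-\epsilon$, the search converges to a ranking that lists $B$ first.*

*Proof.* See Appendix B.3. ∎

In this limit, every subset that contains a useless objective gives all its weight to one. Hence
$$\lim_tF(z_t)\le\epsilon+(3/5)^n,\qquad\text{whereas}\qquad F^*\ge(1-\epsilon)\big(1-(3/5)^n\big).$$
Static uniform weights obtain at least $2(1-\epsilon)/5$. Independent weights with a small step reach $F^*$ from the same initializations. With sufficiently noisy estimates, lock-in has positive probability from every initialization (Appendix B.3).

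### 5.3 How Much Can Safe Sharing Help?

We now allow any scheme on $[q]^d$. Rescaling $K$ rescales $R$, so we compare each scheme with its own average $\bar R$ over all rankings. Independent weights, with their learning rate chosen to match that average, have constant $\bar R$ on every ranking.

A designer knows the product structure but not which choices are good. We therefore let $R_{\rm sym}(\sigma)$ be the average of $R$ over all relabellings of $\sigma$ that permute the stages and the choices within each stage. The ratio $\bar R/R_{\rm sym}(\sigma)$ is the gain from structure. For example, a lexicographic staircase is additive across stages when $n=2$, and (2) with $\kappa=1$ then gives a gain of order $q^{d-1}$.

**Theorem 5.3 (Limit of safe sharing).** *Let $d\ge2$ and $q\ge6d$. For every $n$, every $n$-safe scheme and every ranking $\sigma$,*
$$R_{\rm sym}(\sigma)\ge\Big(\frac1d-O\Big(\frac dq\Big)\Big)\bar R,$$
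*with an absolute implied constant.*

*Conversely, let $\epsilon>0$. For each $J\subseteq[d]$, introduce a table of factors indexed by the choices at the stages in $J$, with learning rate*
$$q^{|J|-d}\int_0^1u^{|J|+\epsilon-1}(1-u)^{d-|J|}\,du .\tag{4}$$
*This scheme is $n$-safe for every $n$. For $n\le N/2$, its gain on lexicographic rankings tends to $(d+\epsilon)/(1+\epsilon)$ as $q\to\infty$.*

*Proof.* See Appendix B.4. ∎

These results give two prescriptions for a search that must reach the best sub-sampled weighting.

- **(P1)** If only single stages are shared, choose their learning rate so that $\gamma\le1$. On large spaces, changing $n$ barely moves this threshold.
- **(P2)** For the largest safe gain, share at all orders with the rates (4). With four stages, the gain approaches four.

## 6 Limitations and Conclusion

Our analysis isolates the weight search. We read AANG's factor update as a plain gradient step, and we do not model how the network or the end-task weight changes the utilities. The rates are asymptotic, and the admissible step size depends on the utility gaps. Theorem 5.2 is a worst-case statement with unoptimized constants. We ran no experiments and do not claim that lock-in occurred in those of Dery et al.

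Within this model, sub-sampling limits the attainable value and slows convergence, but independent weights still reach that value. Failure to reach it comes from sharing. Any sharing that avoids such failure gains at most a factor equal to the number of design stages on large spaces.

## A Convergence of Sub-sampled Search

### A.1 Definitions

Exponentials and inequalities of vectors are coordinatewise, and $\odot$ is the coordinatewise product. In this appendix, the constants $c,C>0$ may depend on the problem but not on time.

**Definition A.1.** Let $M$ be positive definite, and let $b$ have no zero entry. A *tail system* for $(M,b)$ is a locally Lipschitz path $y(t)$ whose coordinates all tend to $+\infty$ and which satisfies, almost everywhere,
$$M\dot y=b(t)\odot e^{-y},\qquad b(t)\to b .$$

Let $u^*$ minimize $u^\top Mu$ over $u\ge\mathbf 1$, and put $\lambda^*=Mu^*$. The optimality conditions are $\lambda^*\ge0$ and $\langle\lambda^*,u^*-\mathbf 1\rangle=0$. In particular, $u^*=\mathbf 1$ if and only if $M\mathbf 1\ge0$.

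### A.2 Relevant Theorems

**Theorem A.1 (Robbins and Siegmund, 1971).** *Let $V_t,\beta_t\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\beta_t)V_t+\beta_t$. Then $V_t$ has a finite limit almost surely on the event $\sum_t\beta_t<\infty$.*

### A.3 Reduction to Tail Systems

Put $A_{ij}(z)=\mathbb E_S[w_iw_j\mathbf 1(i,j\in S)]$ and $A=\sum_{i<j}A_{ij}$. The conditional mean of $\hat g$ is
$$g=\nabla F=\sum_{i<j}A_{ij}(r_i-r_j)(e_i-e_j).$$

**Lemma A.2.** *For small $\eta$, almost surely, $\sum_tA(z_t)^2<\infty$, the series $\sum_t(\hat g_t-g_t)$ converges, and the search converges to a ranking.*

*Proof.* We have $\langle g,r\rangle=\sum A_{ij}(r_i-r_j)^2$, so $|g|\ge cA$. Each subset has a fixed positive probability, so $|\hat g|\le CA$. Since $F$ has bounded Hessian and $g\perp\mathbf 1$,
$$\mathbb E[F(z_{t+1})-F(z_t)\mid\mathcal F_t]\ge(c\eta-C\eta^2)A(z_t)^2,$$
with constants independent of $\eta$ and $z_0$. As $F$ is bounded, $\mathbb E\sum_tA(z_t)^2<\infty$ for small $\eta$. The martingale $\sum_t(\hat g_t-g_t)$ is therefore bounded in $L^2$, and converges.

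In particular $A(z_t)\to0$, so in every $n$-subset the gap between the two largest logits diverges. The same holds in every larger set, since its top two members lie in one of its $n$-subsets. Steps are bounded, so the leader of such a set is eventually constant. Remove leaders one at a time until $n-1$ objectives remain. ∎

Fix $\sigma$, write $M=M^\sigma$, and put $y_k=z_{\mathrm{pa}(k)}-z_k$ and $p=e^{-y}$. Up to a constant, $z=-\sum_ky_k\mathbf 1_{D_k}$. So (1) gives
$$\big(M(y_{t+1}-y_t)\big)_k=-\eta\mathbf 1_{D_k}^\top\hat g_t .$$

Suppose $y\ge0$. Every $n$-subset contains a listed objective. The first of these, its leader, is an ancestor of all the other members. The leader has weight $1-O(|p|)$, a child $k$ of the leader has weight $p_k+O(|p|^2)$, and every other member has weight $O(|p|^2)$. Define
$$b_k=\Pr[k\in S\text{ and }\mathrm{pa}(k)\text{ leads }S]\;\big(r_{\mathrm{pa}(k)}-r_k\big).$$
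The probability is positive, because each listed objective has at least $n-1$ descendants. Hence $b$ has no zero entry, and $b>0$ exactly when $\sigma$ is the true ranking.

The only parent–child pair separated by $D_k$ is $(\mathrm{pa}(k),k)$. Therefore
$$M(y_{t+1}-y_t)=\eta\,b\odot p_t+O(|p_t|^2)+\zeta_t,\tag{5}$$
where the error term is $\mathcal F_t$-measurable, and $(\zeta_t)_k=-\eta\mathbf 1_{D_k}^\top(\hat g_t-g_t)$ is a martingale difference of size $O(|p_t|)$. We also have $c|p|\le A\le C|p|$. For the true ranking,
$$F^*-F(z)=\langle b,p\rangle+O(|p|^2).\tag{6}$$

**Lemma A.3.** *For small $\eta$, almost surely on convergence to $\sigma$, the gaps $y_t$ differ by $o(1)$ from a tail system for $(M,\eta b)$.*

*Proof.* Extend $y$ to real times as a step function. By (5) and Lemma A.2,
$$My(t)=\eta\int_0^tb\odot e^{-y}+\xi(t),$$
with $\xi$ convergent. The path $y(t)-M^{-1}(\xi(t)-\xi(\infty))$ is the required tail system. ∎

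### A.4 Behaviour of Tail Systems

**Lemma A.4.** *Every tail system has $e^{-y(t)}=O(1/t)$. If $b>0$ or $M\mathbf 1\ge0$, then $t\,b\odot e^{-y(t)}\to\lambda^*$ and $y(t)/\log t\to u^*$.*

*Proof.* Put $p=e^{-y}$ and $\ell=\langle b,p\rangle$. For large $t$,
$$\dot\ell=-(b\odot p)^\top M^{-1}(b(t)\odot p)\le-c|p|^2 .$$
Also $|\dot p|\le C|p|^2$, and both $p$ and $\ell$ tend to zero. Integrating gives
$$|p(t)|\le C\int_t^\infty|p|^2\le C\ell(t).$$
Thus $\ell>0$ and $\dot\ell\le-c\ell^2$, which proves the first claim.

Now use the time $s=\log t$. Put $x=y-s\mathbf 1$ and $\lambda=b\odot e^{-x}$. Then $\lambda$ is bounded, and
$$x'=M^{-1}(\lambda-\lambda^*)+(u^*-\mathbf 1)+o(1).\tag{7}$$
In particular $\lambda$ has bounded speed. The function $\Phi=\sum_k\lambda_k+\langle\lambda^*,x\rangle$ is bounded below along the path, and
$$\Phi'=-(\lambda-\lambda^*)^\top M^{-1}(\lambda-\lambda^*)-\langle\lambda,u^*-\mathbf 1\rangle+o(1).$$
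Under either hypothesis $\langle\lambda,u^*-\mathbf 1\rangle\ge0$, so $\Phi'\le-c|\lambda-\lambda^*|^2+o(1)$. Hence $\lambda$ visits every neighbourhood of $\lambda^*$ at arbitrarily late times.

Up to a constant, $\Phi=\sum_k\lambda_k-\sum_{\lambda_k^*>0}\lambda_k^*\log|\lambda_k|$, which is continuous at $\lambda^*$. Fix $\rho>0$ and let $\epsilon<\rho$. During any sufficiently late excursion from the $\epsilon$-ball around $\lambda^*$, the function $\Phi$ decreases. Its total decrease is at most its oscillation on that ball. An excursion that reaches distance $2\rho$ spends time at least $c\rho$ beyond distance $\rho$, so it decreases $\Phi$ by at least $c\rho^3$. For small $\epsilon$ this is impossible. Thus $\lambda\to\lambda^*$, and (7) gives $y/s\to u^*$. ∎

**Lemma A.5.** *Consider a tail system for $(M,b)$. If $M$ passes the row-sum test, then $b>0$. If $M$ fails it and $b>0$, then $\int^\infty e^{-y_k}dt<\infty$ for some $k$.*

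*Proof.* We use induction on the dimension. If $M\mathbf 1$ has a negative entry, only the second claim applies. Then $u_k^*>1$ for some $k$, and Lemma A.4 proves it.

Otherwise $\lambda^*=M\mathbf 1$. Let $P$ be its support and $Z$ the complement. By Lemma A.4, $b_P>0$, $x_P$ converges, and $x_Z\to\infty$. If $Z$ is empty, we are done. If not, the rows in $Z$ have zero sum, so they read
$$M_{ZZ}x_Z'+M_{ZP}x_P'=b_Z(e^s)\odot e^{-x_Z}.$$
It follows that $x_Z+M_{ZZ}^{-1}M_{ZP}(x_P-x_P(\infty))$ is a tail system for $(M_{ZZ},b_Z)$ in the time $s$. It differs from $x_Z$ by $o(1)$, and $e^{-y_k}dt=e^{-x_k}ds$. Both claims follow by induction. ∎

### A.5 Persistence of a Ranking

Let $r$ have true ranking $\sigma$, so that $b>0$. Let $\bar y$ solve $M\dot{\bar y}=\eta b\odot e^{-\bar y}$. The positive quantity $\ell=\langle b,e^{-\bar y}\rangle$ satisfies $\dot\ell\le-c\ell^2$. So the solution exists for all later times and is a tail system. Write $h_t=y_t-\bar y(t)$ and $\|h\|^2=h^\top Mh$.

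**Lemma A.6.** *(i) Suppose $\int^\infty e^{-\bar y_k}<\infty$, and run the search with utilities $r+\theta\mathbf 1_{D_k}$ for a fixed $\theta$. For any $\eta,\rho>0$, a run with $\|h_T\|\le\rho$ converges to $\sigma$ with probability tending to $1$ as $T\to\infty$, uniformly in $h_T$.*

*(ii) With utilities $r$ and small $\eta$, the sequence $h_t$ is almost surely bounded on convergence to $\sigma$.*

*Proof.* Let $\Psi(y)=y+\eta M^{-1}(b\odot e^{-y})$. Its Jacobian is self-adjoint for the $M$ inner product. On a convex region $\{y\ge Y\mathbf 1\}$ with $Y$ large, its spectrum lies in $[0,1]$, so $\Psi$ is nonexpansive there. By Lemma A.4, $\bar y(t+1)=\Psi(\bar y(t))+O(t^{-2})$.

Adding $\theta\mathbf 1_{D_k}$ changes only the entry $b_k$. While both paths lie in the region, (5) therefore gives $h_{t+1}=v_t+M^{-1}\zeta_t$, where $v_t$ is $\mathcal F_t$-measurable and
$$\|v_t\|\le\|h_t\|+C\big(|p_t|^2+t^{-2}+|\theta|\,p_{t,k}\big).\tag{8}$$

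For (i), stop when $\|h_t\|$ first exceeds $\rho+1$. Until then $p_t\le Ce^{-\bar y(t)}=O(1/t)$, so
$$\|h_{t+1}\|^2\le\|h_t\|^2+2v_t^\top\zeta_t+C\big(t^{-2}+e^{-\bar y_k(t)}\big).$$
The last term is summable, since $\bar y$ has bounded speed. The stopped martingale has total variance $O(1/T)$. By Doob's inequality, the probability of ever stopping tends to zero. A run that never stops has $y_t\to\infty$.

For (ii), apply Theorem A.1 to $V_t=\|h_t\|^2$. By (8) with $\theta=0$, we may take $\beta_t=C(|p_t|^2+t^{-2})$ when both paths lie in the region. At other times we take $\beta_t=C$, since increments are bounded. By Lemma A.2, $\sum_t\beta_t<\infty$ on convergence to $\sigma$. ∎

### A.6 Proof of Theorem 4.1

Part (a) is Lemma A.2. Suppose every $M^\sigma$ passes the test. By Lemmas A.3 and A.5, the limiting ranking has $b>0$, so it is the true one. Lemma A.4 gives $\eta t\,b\odot p_t\to M\mathbf 1$. The rate follows from (3) and (6).

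Suppose instead that some $M^\sigma$ fails. Choose $r\in(0,1/2)^N$ with true ranking $\sigma$. By Lemma A.5, some $e^{-\bar y_k}$ is integrable. Put $r'=r+\frac12\mathbf 1_{D_k}$. Its best objective lies in $D_k$, so $\sigma$ is wrong for $r'$. For every $\eta$, Lemma A.6(i) gives initializations from which the search under $r'$ converges to $\sigma$ with positive probability. This completes (b).

For (c), start from the given initialization with utilities $r$. If the probability of converging to $\sigma$ is at most $2/3$, no change of utilities is needed. Otherwise, Lemma A.6(ii) gives a $\rho$ with $\Pr[\sup_t\|h_t\|\le\rho]>1/2$. Switch to $r'$ at a large deterministic time $T$ and apply Lemma A.6(i). ∎

## B Bounds on Safe Sharing

### B.1 Proof of Theorem 4.3

Write $L=\Pi+E$ and $\bar a=m(m+1)/(2N)$. Since $E\mathbf 1=0$ and $0\le a\le m$, each entry of $Ea$ has size at most $m\|E\|_\infty/2<\bar a/2$. For a leaf $k$, this gives $-(La)_k=\bar a-(Ea)_k>0$.

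Now let $D=D_{\sigma_{i+1}}$, which has $N-i$ members. Because $m+1\le N$,
$$\sum_{k\in D}a_k=\frac{(m-i)(m-i+1)}2\le N\bar a\Big(\frac{N-i}N\Big)^2 .$$
Therefore
$$-\mathbf 1_D^\top\Pi a\ge\frac{\bar a\,i(N-i)}N\ge\frac{\bar a}2\min(i,N-i).$$
The entries of $Ea$ sum to zero, so $|\mathbf 1_D^\top Ea|<\frac{\bar a}2\min(i,N-i)$. All row sums in (3) are thus positive.

For the converse, fix a ranking and a leaf $k$, and take $E=-\frac\rho2(e_{\sigma_1}-e_k)(e_{\sigma_1}-e_k)^\top$. Then $\|E\|_\infty=\rho$, and $L$ is a valid scheme for $\rho<1$. We have $(La)_k=-\bar a+\rho m/2$, which is positive when $\rho>(m+1)/N$. ∎

### B.2 Local Diagonal Dominance

The following consequence of safety holds uniformly in $n$.

**Lemma B.1.** *Let $L$ be $n$-safe. Let $U$ be a set of at most $\delta N$ objectives, where $\delta\le1/6$, and let $j\in U$. Then*
$$(1-3\delta)\sum_{k\in U\setminus\{j\}}|L_{jk}|\le L_{jj}.$$

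*Proof.* Split $U\setminus\{j\}$ into $U_+$, where $L_{jk}>0$, and the remainder $U_-$. Let $Q_\pm=\sum_{k\in U_\pm}|L_{jk}|$, and let $H$ be the complement of $U$.

Order the objectives as $U_+,H,U_-,j$, uniformly at random within each group. Position $i$ has staircase value $(m+1-i)_+$. Let $a_+,a_H,a_-$ be the group means. Terms for empty groups are omitted below.

The objective $j$ is a leaf, so $(La)_j\le0$ by Theorem 4.1. Average this over the orders, and use $\sum_{k\in H}L_{jk}=Q_--Q_+-L_{jj}$. We obtain
$$Q_+(a_+-a_H)+Q_-(a_H-a_-)\le L_{jj}a_H.\tag{9}$$
If $a_H=0$, then $U_+$ is nonempty and (9) says $Q_+a_+\le0$, which is false. So $a_H>0$.

Let $m'$ be the largest value on $H$. Then $a_+\ge m'+1$ and $a_H\le m'(m'+1)/(2|H|)$. Hence $a_+\ge2(1-\delta)a_H$.

If $a_->0$, the values on $H$ are distinct positive integers, so $a_H\ge|H|/2$. Values on $U_-$ are at most $|U_-|\le\delta N$. Hence $a_-\le3\delta a_H$ in all cases. Substituting both bounds in (9) proves the lemma. ∎

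**Proof of Theorem 5.1.** If $\gamma\le1$, then (2) has no positive off-diagonal entry, and Corollary 4.2 applies.

Suppose $\gamma>1$, $\delta\le1/6$, and the scheme is $n$-safe. Let $U$ consist of the objectives that agree with $j$ at some stage, so that $|U|\le\delta N$. Outside $U$ we have $L_{jk}=(\gamma-1)/N$. The row sums to zero, so
$$\sum_{k\in U\setminus\{j\}}|L_{jk}|\ge L_{jj}+(1-\delta)(\gamma-1).$$
Lemma B.1 and $L_{jj}\le1$ give $\gamma-1\le3\delta/((1-3\delta)(1-\delta))\le8\delta$. ∎

### B.3 Proof of Theorem 5.2

Call a vector *additive* if it is a sum of functions of single stages. Put $\Lambda=1+\kappa q^{d-1}>27000$. By (2), $L$ acts as $1/\Lambda$ on zero-sum additive vectors, and as the identity on vectors orthogonal to all additive ones.

Divide the choices at stage 1 into groups $0,1,2$, in proportions $2/5,1/5,2/5$. Divide those at stage 2 into halves $0,1$. Let $\mathrm{lex}(k)\in\{0,\dots,N-1\}$ be the base-$q$ index of $k$, and put
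$$v_k=-2N\,\mathrm{group}(k_1)-N\,\mathrm{half}(k_2)-\mathrm{lex}(k).$$
This vector is additive, and its entries are distinct integers in an interval of length $6N$. Let $\sigma$ rank the objectives by decreasing $v$. Since $m>3N/5$, the list begins with four (group, half) blocks $B_{00},B_{01},B_{10},B_{11}$, of sizes $N/5,N/5,N/10,N/10$.

Let $z^*$ be a logit vector whose parent–child gaps are $u^*$. The gaps of $v$ are at least $1$, so
$$z^{*\top}Lz^*\le v^\top Lv\le9N^3/\Lambda .$$
The vector
$$\chi=\frac5N(\mathbf 1_{B_{00}}-\mathbf 1_{B_{01}})-\frac{10}N(\mathbf 1_{B_{10}}-\mathbf 1_{B_{11}})$$
is orthogonal to all additive vectors and has $|\chi|^2=30/N$. Consequently
$$\langle\chi,z^*\rangle^2\le270N^2/\Lambda<N^2/100.\tag{10}$$

The mean of $z^*$ on $B_{00}$ exceeds its mean on $B_{01}$ by at least $N/5$. If every gap inside $B_{10}\cup B_{11}$ were $1$, the means on those two blocks would differ by exactly $N/10$. Then $\langle\chi,z^*\rangle\ge N/10$, contradicting (10). So $u_k^*>1$ for some $k=\sigma_{i+1}$ with $2N/5<i<3N/5$.

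Choose $r\in(0,\epsilon)^N$ with true ranking $\sigma$. By Lemma A.4, $e^{-\bar y_k}$ is integrable. Apply Lemma A.6(i) with $\theta=1-\epsilon$, and take $B=\{\sigma_1,\dots,\sigma_i\}$. ∎

**Reaching the trap through noise:** Suppose the estimates on each subset have a fixed law whose support contains a neighbourhood of a constant vector. The map $\hat r\mapsto\hat g$ is onto the zero-sum vectors on that subset. One step can therefore move $Lz$ by any sufficiently small multiple of any $e_i-e_j$, uniformly on compact sets. Finitely many such steps reach any prescribed logit differences. By continuity, the open set above is reached with positive probability from every initialization.

### B.4 Proof of Theorem 5.3

Write $\Pi a=\sum_{\emptyset\ne J\subseteq[d]}a_J$ for the orthogonal decomposition of Efron and Stein (1981). Here $a_J$ depends only on the stages in $J$, and has mean zero in each of them. Put $\nu_J=|a_J|^2/N$ and $\nu=\sum_J\nu_J$. Averaging $(\Pi a)(\Pi a)^\top$ over all rankings gives $\frac{N\nu}{N-1}\Pi$, so
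$$\bar R=\frac{N\nu}{N-1}\operatorname{tr}L .$$

Now average only over relabellings. The mean of $(\Pi a)_j(\Pi a)_k$ then depends only on the number $i$ of stages at which $j$ and $k$ differ. Averaging over the other choices at a stage in $J$ multiplies $a_J$ by $-1/(q-1)$. The mean is therefore
$$\phi(i)=\sum_J\nu_J\,\mathbb E\Big(\frac{-1}{q-1}\Big)^{|J\cap I|},$$
where $I$ is a uniform $i$-subset of $[d]$. For $i\ge1$, the probability that $I$ misses $J$ is at most $1-1/d$. Hence
$$\phi(0)=\nu,\qquad|\phi(d)|\le\frac\nu{q-1},\qquad|\phi(i)|\le\nu\Big(1-\frac1d+\frac1{q-1}\Big)\quad(i\ge1).$$

Since $L\mathbf 1=0$,
$$R_{\rm sym}(\sigma)=\sum_{j,k}L_{jk}\big(\phi(\mathrm{dist}(j,k))-\phi(d)\big).$$
For each $j$, only the objectives that agree with $j$ at some stage contribute, and there are at most $dN/q$ of them. Lemma B.1 gives
$$R_{\rm sym}(\sigma)\ge\nu\operatorname{tr}L\,\Big[1-\frac1{q-1}-\frac{1-1/d+2/(q-1)}{1-3d/q}\Big].$$
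The bracket is $1/d-O(d/q)$, which proves the lower bound.

For the converse, let $P_J$ average over objectives that agree at all stages in $J$. The rates (4) give
$$K=\sum_JP_J\int_0^1u^{|J|+\epsilon-1}(1-u)^{d-|J|}\,du .$$
On the component indexed by $J_0$, only the terms with $J\supseteq J_0$ act. By the binomial theorem they sum to $1/(|J_0|+\epsilon)$. Thus
$$L=\epsilon\Pi+\sum_s\big(I-P_{[d]\setminus\{s\}}\big),$$
which is safe by Corollary 4.2. Its trace is $(d+\epsilon+o(1))(N-1)$ as $q\to\infty$.

A lexicographic staircase differs from a function of its leading stage by at most $N/q$ in each entry. For $n\le N/2$, the formula in Corollary 4.2 gives $|\Pi a|^2\ge m^3/12\ge N^3/96$. So all but an $O(q^{-2})$ fraction of $|\Pi a|^2$ lies in a single-stage component. It follows that
$$R_{\rm sym}(\sigma)=(1+\epsilon+o(1))|\Pi a|^2,\qquad \bar R=(d+\epsilon+o(1))|\Pi a|^2 .\qquad∎$$
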